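# Hierarchical Causal Bandits with Many Contexts: Minimax Regret at Every Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

In the hierarchical causal bandit of Song, Rini and Xu, an observed context with $K$ values drives $N$ conditionally independent binary arms. Their simple regret bound grows linearly in $K$ and applies only after order $K^2$ rounds. For a non-manipulable context, we determine the minimax regret up to logarithmic factors for all $N$, $K$ and horizons $T$. With many arms and average context complexity at most $m$, it is $\min\{1,\sqrt{Km/T}\}$. When no arm is strongly biased, different exponents appear: learning begins at $T\approx K^{6/7}$, when most contexts have not yet been seen, and the dependence on $K$ ends at $T\approx K^{7/4}$. For algorithms that choose their experiments without looking at rewards, the two thresholds are $K$ and $K^2$.

## 1 Introduction

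A causal bandit agent searches for the best intervention in a network of variables. Its advantage over an ordinary bandit agent is that one observation can be informative about many interventions. In the parallel bandit [2], where the arms are independent, this replaces the number of arms in the regret by a count of the strongly biased ones.

The hierarchical causal bandit (HCB) of Song, Rini and Xu [1] makes the arms dependent through a context variable. The model becomes more expressive as the number $K$ of contexts grows, but the known guarantees deteriorate. Theorem 3 of [1] gives

$$R_T=O\Big(K\sqrt{\tilde m\log(NT)/T}\Big)\quad\text{for}\quad T>600(7K+1)\max_s\frac{m_s}{\alpha_s}\log(NT). \tag{1}$$

Here $\alpha_s$ is the probability of context $s$, $m_s$ is its complexity as a parallel bandit, and $\tilde m=\sum_s\alpha_sm_s$. The condition forces $T\gtrsim K^2$. The lower bound of [1] does not grow with $K$, and its authors leave this gap open.

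Our goal is to find the true price of many contexts. The price comes from contexts that occur too seldom for their arm distributions to be learned, so we impose no condition of the form (1).

**Summary of Main Contributions.** We prove three pairs of upper and lower bounds that match up to logarithmic factors. For $N\ge T$ they reduce to the table below. An instance is *balanced* if every conditional arm probability lies in $[1/4,3/4]$. An algorithm is *reward-blind* if it uses rewards only for its final recommendation.

| Instances | Algorithms | Minimax simple regret |
|---|---|---|
| $\tilde m\le m$ | all | $\min\{1,\sqrt{Km/T}\}$ |
| balanced | all | $T^{-1/2}+\min\{1,\ K^{3/4}T^{-7/8},\ K^{7/8}/T\}$ |
| balanced | reward-blind | $T^{-1/2}+\min\{1,K/T\}$ |

The second row rests on the defining assumption of HCB. Since the arms are independent within a context, only a few can be strongly correlated with the reward. Detecting such a correlation takes fewer observations than estimating a causal effect. The agent can therefore screen all arms at once and intervene on the survivors. Our lower bound shows that no adaptive strategy improves on this by more than logarithmic factors.

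Sections 2 and 3 give the model and the results, and Section 4 collects tools. Sections 5 and 6 prove the upper and lower bounds. The remaining lemma proofs are in the appendix.

### 1.1 Related work

Lattimore, Lattimore and Reid [2] introduced the strategy of observing first and then intervening on rarely seen arm values. It was extended to HCB in [1] and to general graphs by Maiti, Nair and Sinha [3]. These algorithms are reward-blind. The complexity parameter of [3] is built from the smallest joint probability of an arm and its parents. On an HCB it is at least $\min\{N,2K\}$, so their bound is vacuous for $T\le K\le N$. Xiong and Chen [4] study gap-dependent guarantees for adaptive causal bandits. Shahverdikondori, Etesami and Kiyavash [5] study a different objective, one recommendation per context, when every context is sampled often.

Zeng, Balakrishnan, Han and Kennedy [6] show that estimating one treatment effect from $T$ observations with a $K$-valued confounder incurs error of order at least $K/(T\log T)$, for $K\lesssim T\log T$. Tan and Syrgkanis [7] report a matching estimator. Our lower bounds use moment matching, as in [6, 9]. The line of Poisson means in Section 6.4 is adapted from [6].

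The exponents $6/7$ and $7/8$ come from the work of Canonne, Diakonikolas, Kane and Stewart [8]. They show that testing conditional independence of two bits given a $K$-valued variable takes
$$\Theta\big(\max\{K^{1/2}\varepsilon^{-2},\ \min\{K^{7/8}\varepsilon^{-1},K^{6/7}\varepsilon^{-8/7}\}\}\big)$$
samples. We borrow their degree-four statistic and their device of masking rare contexts by more frequent ones. Their theorem does not itself give a regret bound. For the upper bound, we must limit how many arms pass the test. For the lower bound, we must hide one beneficial arm among $N$ visible arms, from an agent that intervenes adaptively, using a reward that cannot read the context directly. The idea that the reward can recognize a context through the arms appears in [1].

**Notation.** Throughout, $N\ge4$, $K,T\ge2$, and
$$L=\log(NKT),\qquad n=\min\{K,T\}.$$
The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. The symbol $\widetilde\Theta$ also hides fixed powers of $L$.

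## 2 The Hierarchical Causal Bandit Model

An instance is a triple $(\alpha,p,r)$, all unknown to the agent. In each round, a context $S\in[K]$ is drawn from $\alpha$. Given $S=s$, the arms $X_i\sim\mathrm{Ber}(p_{si})$, $i\in[N]$, are independent. The reward is $Y\sim\mathrm{Ber}(r(X))$, where $r:\{0,1\}^N\to[0,1]$ is arbitrary.

Before each round, the agent chooses either the empty action $\varnothing$ or an intervention $a=(i,x)$, which sets $X_i=x$ before $Y$ is drawn. It then sees $(S,X,Y)$. This is the non-manipulable model of [1]. Let $\mu_a$ be the mean reward of $a$. After $T$ rounds the agent recommends $\hat A$, and its simple regret is $R_T=\max_a\mu_a-\mathbb E\mu_{\hat A}$.

For $a=(i,x)$, write $p_{sa}=P(X_i=x\mid S=s)$. Let $\mu_{sa}$ be the mean reward of action $a$ in context $s$, so that $\mu_a=\sum_s\alpha_s\mu_{sa}$. By conditional independence, $\mu_{sa}$ equals the observational mean $\mathbb E[Y\mid S=s,X_i=x]$ whenever the latter is defined.

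### 2.1 Classes of instances and algorithms

Following [1, 2], define
$$m_s=\min\Big\{u>0:\ \big|\{i:\min(p_{si},1-p_{si})<1/u\}\big|\le u\Big\}\in[2,N],\qquad \tilde m=\sum_s\alpha_sm_s .$$
Let $\mathcal H(m)$ be the class of instances with $\tilde m\le m$. Let $\mathcal B$ be the class of balanced instances. In a balanced instance, every $m_s\le4$.

We allow zero entries in $\alpha$ and $p$. This is only a convenience. The regret of a fixed algorithm is continuous in the instance, and the zeros in our constructions can be made slightly positive within the same class.

Write $R_T^*(\mathcal F)$ for the infimum over algorithms of the worst regret on a class $\mathcal F$. An algorithm is reward-blind if each of its $T$ experiments depends only on past actions, contexts, arm values and its own randomness. Write $R_T^{\rm blind}(\mathcal F)$ for the minimax regret among such algorithms.

## 3 Main Results

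**Theorem 1 (bounded average complexity).** *Let $5\le m\le\min\{N,T\}$ and $w=\min\{1,\sqrt{Km/T}\}$. Then*
$$R_T^*(\mathcal H(m))=\widetilde\Theta\left(\sqrt{\frac mT}+\min\Big\{w,\sqrt{\frac{Nw}{T}}\Big\}\right).$$
*Moreover, one algorithm has regret $\lesssim\sqrt{LK\tilde m/T}$ on every instance. Its regret is $\lesssim\sqrt{L\tilde m/T}$ when $T\ge CL\max_sm_s/\alpha_s$, for an absolute constant $C$.*

Thus the factor $K$ in (1) disappears once all contexts are well sampled. Without a condition on the horizon, it can be reduced to $\sqrt K$ and no further, even when $m=5$.

**Theorem 2 (balanced arms).**
$$R_T^*(\mathcal B)=\widetilde\Theta\left(\frac1{\sqrt T}+\frac{\min\{n,\ \sqrt{Nn},\ K^{3/4}n^{1/8}\}}{T}\right).$$

**Theorem 3 (reward-blind algorithms).**
$$R_T^{\rm blind}(\mathcal B)=\widetilde\Theta\left(\frac1{\sqrt T}+\frac{\min\{n,\ \sqrt{Nn}\}}{T}\right).$$

For example, take $N=K=T$. Up to logarithmic factors, the optimal regret on balanced instances is $K^{-1/8}$, while every reward-blind algorithm has worst-case regret of order one. The optimal algorithm consults the rewards only once before its final recommendation.

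The lower bound of [1] fixes $(\alpha,p)$ and varies $r$. Ours vary all three, because they measure the cost of not knowing the arm distributions. The hard reward functions depend on only $O(\log KT)$ arms.

## 4 Technical Preliminaries

### 4.1 Concentration and divergences

If the number of observations is $\mathrm{Poi}(t)$, the samples from different contexts are independent, and context $s$ occurs $\mathrm{Poi}(t\alpha_s)$ times. For $V\sim\mathrm{Poi}(\lambda)$ and $\Lambda>0$, Chernoff's bound gives
$$P(\lambda/2-\Lambda\le V\le2\lambda+\Lambda)\ge1-2e^{-\Lambda}. \tag{2}$$
We also use the inequalities of Hoeffding and Bernstein, the latter also for sums over a Poisson sample.

For divergences, we use convexity and additivity of KL, the inequalities $2\,\mathrm{TV}^2\le\mathrm{KL}\le\chi^2$, and the bound $\mathrm{KL}(\mathrm{Ber}(\frac12\pm\delta),\mathrm{Ber}(\frac12))\le4\delta^2$.

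### 4.2 Moment matching

Put $q=\lceil20L\rceil$. Since $L\ge\log16$,
$$K\sum_{d\ge q}\frac{12^d}{d!}\le Ke^{24}2^{-q}\le10^{-3}. \tag{3}$$
The first lemma is a classical identity for Chebyshev nodes.

**Lemma 1.** *Let $u_j=\sin^2(\pi j/(2q))$ for $0\le j<2q$. Then $u_0=0$, $u_j\in[q^{-2},1]$ for $j\ge1$, and*
$$\sum_{j=0}^{2q-1}(-1)^ju_j^d=0\qquad(0\le d<q),$$
*with the convention $0^0=1$.*

A triple $(p,\rho_0,\rho_1)$ describes a pair of bits through $X\sim\mathrm{Ber}(p)$ and $Y\sim\mathrm{Ber}(\rho_X)$. Let $\Gamma_0$ be the law under which $\rho_0=\rho_1$ and $(p,\rho_0)$ is uniform on $[1/3,2/3]^2$.

**Lemma 2.** *There are a law $\Gamma_1$ on $[1/4,3/4]^3$ and an absolute constant $\gamma>0$ with the following properties.*

1. *Draw a triple from $\Gamma_j$, and then draw three independent pairs $(X,Y)$ from that triple. The joint law of the pairs is the same for $j=0$ and $j=1$.*
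2. $\mathbb E_{\Gamma_1}[(1-p)(\rho_1-\rho_0)]=\gamma$.

It matters that $p$ and $\rho_0$ are independent under $\Gamma_0$. Otherwise, the many arms seen in a single round could reveal the mean reward of its context.

## 5 Proof of the Upper Bounds

Let $t=\lfloor T/6\rfloor$ and $\Lambda=\lceil C_0L\rceil$, where $C_0$ is a large absolute constant. We may assume $t\ge\Lambda$, since the bounds are trivial otherwise. Write $\lambda_s=t\alpha_s$ and $\alpha(\mathcal S)=\sum_{s\in\mathcal S}\alpha_s$.

A *batch* consists of $\mathrm{Poi}(t)$ plays of $\varnothing$. If a batch would exceed $2t$ rounds, the algorithm stops and recommends $\varnothing$. This has probability at most $e^{-t/3}$ per batch, so we analyze untruncated batches at a cost of $O(1/T)$.

For a real budget $\tau>0$, the routine $\mathrm{Probe}(a,\mathcal S,\tau)$ estimates $\sum_{s\in\mathcal S}\alpha_s\mu_{sa}$ by the standard median of means. If $\tau<\Lambda$, it returns $0$. Otherwise it plays $a$ in $\Lambda$ groups of $\lfloor\tau/\Lambda\rfloor$ rounds, and returns a median of the group averages of $Y\mathbf 1\{S\in\mathcal S\}$.

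**Algorithm 1.**

*Stage 1 (classification).* Take a batch. Let $V_s$ count the rounds with $S=s$. For $a=(i,x)$, let $V_{sa}$ count those that also have $X_i=x$. Let $\hat m_s$ be the least positive integer $u$ such that at most $u$ interventions satisfy $V_{sa}<V_s/u$.

Call $s$ *heavy* if $V_s\ge20\Lambda\hat m_s$, and let $\mathcal L$ be the set of all other, *light*, contexts. For each intervention $a$, let $\mathcal R_a$ be the set of heavy contexts with $V_{sa}<V_s/\hat m_s$. Let $\mathcal C_a$ be the set of remaining heavy contexts.

*Stage 2 (common arm values).* Take a second batch, with counts $V'_s$ and $V'_{sa}$. Let $\bar Y_{sa}$ be the average reward in the rounds counted by $V'_{sa}$, or $0$ if there are none. Set
$$\hat\mu_a^{\mathcal C}=\sum_{s\in\mathcal C_a}\frac{V_s'}t\bar Y_{sa},\qquad \hat\mu_\varnothing=\frac1t\sum Y,\qquad \hat\ell=\frac1t\sum Y\mathbf 1\{S\in\mathcal L\},$$
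where the last two sums run over this batch.

*Stage 3 (rare arm values).* Put $W_a=\sum_{s\in\mathcal R_a}V_s$ and $W=\sum_aW_a$. Set $\hat\mu_a^{\mathcal R}=\mathrm{Probe}(a,\mathcal R_a,tW_a/W)$, or $0$ if $\mathcal R_a$ is empty.

*Stage 4 (light contexts).* Select a set of arms $J\subseteq[N]$ by a rule specified below. For $a=(i,x)$, set $\hat\mu_a^{\mathcal L}=\mathrm{Probe}(a,\mathcal L,t/(2|J|))$ if $i\in J$, and $\hat\mu_a^{\mathcal L}=\hat\ell$ otherwise.

*Output.* For interventions, put $\hat\mu_a=\hat\mu_a^{\mathcal C}+\hat\mu_a^{\mathcal R}+\hat\mu_a^{\mathcal L}$. Recommend an action with the largest estimate.

The algorithm uses at most $6t\le T$ rounds. The bias from leaving arm $i$ out of $J$ is at most
$$b_i=\max_{x\in\{0,1\}}\sum_{s\in\mathcal L}\alpha_s\,|\mu_{s,(i,x)}-\mu_{s\varnothing}|\le\alpha(\mathcal L).$$

**Lemma 3.** *With probability $1-O(1/T)$, the following hold.*

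1. *Every light context has $\lambda_s\lesssim Lm_s$.*
2. *Every heavy context has $V_s\asymp\lambda_s$, $V_s'\lesssim\lambda_s$ and $\hat m_s\lesssim m_s$.*
3. *For every $a$ and every $s\in\mathcal C_a$, we have $V'_{sa}\gtrsim\lambda_s/m_s$.*

**Lemma 4.** *Let $J$ be any function of the two batches. With probability $1-O(1/T)$,*
$$\max_a|\hat\mu_a-\mu_a|\lesssim\sqrt{\frac{L\tilde m}T}+\sqrt{\frac{L|J|\,\alpha(\mathcal L)}T}+\max_{i\notin J}b_i. \tag{4}$$

The recommendation loses at most twice the left side of (4), and the failure events add $O(1/T)$ to the regret. It remains to choose $J$.

**Upper bound in Theorem 1.** Lemma 3 gives $\sum_{s\in\mathcal L}\alpha_s^2\lesssim L\tilde m/T$. By Cauchy–Schwarz,
$$\alpha(\mathcal L)\lesssim\min\{1,\sqrt{LK\tilde m/T}\}\le\sqrt L\,w.$$
Taking $J=\emptyset$ or $J=[N]$ in (4) gives the two terms of the minimum. The choice $J=\emptyset$ also proves the last two claims of the theorem, because Lemma 3 leaves no light contexts when $T\ge CL\max_sm_s/\alpha_s$. ∎

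**Upper bound in Theorem 3.** Now $m_s\le4$, so Lemma 3 gives $\alpha(\mathcal L)\lesssim Ln/T$. Again take $J=\emptyset$ or $J=[N]$. Both choices are reward-blind. ∎

**Upper bound in Theorem 2.** Only the term $K^{3/4}n^{1/8}$ remains. For a light context $s$ with $V'_s\ge4$, use its first four samples in the second batch to form
$$Z_{si}=(X_i^{1}-X_i^{2})(Y^{1}-Y^{2})(X_i^{3}-X_i^{4})(Y^{3}-Y^{4}).$$
Set $Z_{si}=0$ if $V_s'<4$. Choose
$$J=\{i:Z_i>2\Lambda\sqrt n\},\qquad Z_i=\sum_{s\in\mathcal L}Z_{si}.$$

Condition on the first batch. Let $\sigma_{si}=\mathrm{Cov}(X_i,Y\mid S=s)$ and $f_s=P(V'_s\ge4)$. Then
$$z_i:=\mathbb EZ_i=4\sum_{s\in\mathcal L}f_s\sigma_{si}^2,\qquad f_s\gtrsim\min\{1,\lambda_s\}^4,\qquad\sum_sf_s\le n.$$
For fixed $i$, the $Z_{si}$ are independent and bounded by one, and their variances sum to at most $n$. By Bernstein's inequality, with probability $1-O(1/T)$ we have $|Z_i-z_i|\le\Lambda\sqrt n$ for all $i$. We work on this event and that of Lemma 3.

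*Few arms are selected.* Given $S=s$, the standardized arms are orthonormal. Bessel's inequality gives
$$4\sum_i\sigma_{si}^2\le\sum_i\frac{\sigma_{si}^2}{p_{si}(1-p_{si})}\le\mathrm{Var}(Y\mid S=s)\le\frac14 .$$
Hence $\sum_iz_i\le n/4$. Every $i\in J$ has $z_i\ge\Lambda\sqrt n$, so $|J|\le\sqrt n$. The second term of (4) is therefore $\lesssim Ln^{3/4}/T$.

*The other arms have small bias.* If $i\notin J$, then $z_i\le3\Lambda\sqrt n$. For $a=(i,x)$, we have $|\mu_{sa}-\mu_{s\varnothing}|=|\sigma_{si}|/p_{sa}\le4|\sigma_{si}|$. Light contexts have $\lambda_s\lesssim L$, and hence $\lambda_s\lesssim Lf_s^{1/4}$. By Hölder's inequality,
$$b_i\lesssim\frac LT\sum_{s\in\mathcal L}f_s^{1/4}|\sigma_{si}|\le\frac{LK^{3/4}}T\Big(\sum_{s\in\mathcal L}f_s\sigma_{si}^4\Big)^{1/4}\le\frac{LK^{3/4}z_i^{1/4}}{T}\lesssim\frac{L^{5/4}K^{3/4}n^{1/8}}T .$$
Substituting both bounds in (4) completes the proof. ∎

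## 6 Proof of the Lower Bounds

The first term in each theorem is already present with a single context. For the parallel bandit with any fixed arm distribution of complexity $m'\le T$, Theorem 2 of [2] gives worst-case regret $\gtrsim\sqrt{m'/T}$. Giving $\lfloor m\rfloor$ arms probability $1/(2N)$ and the others probability $1/2$ yields $m'=\lfloor m\rfloor$. For $\mathcal B$, take all probabilities equal to $1/2$. Pinsker's inequality applied to the two rewards $r(x)=\frac12\pm x_1/(10\sqrt T)$ gives regret $\gtrsim T^{-1/2}$.

In each theorem, the second term is at most $\sqrt{\min\{N,n\}}$ times the first. We may therefore assume, for a large absolute constant $C$, that
$$N\ge2D,\qquad n\ge Cq^{11},\qquad\text{where } D=\lceil400\log(KT)\rceil. \tag{5}$$
We may also ignore additive errors of $1/T$.

### 6.1 A common construction

We reserve $D$ *address arms*, through which the reward recognizes the context. The other $N'=N-D$ arms are *candidates*. We use contexts $0,1,\dots,k$, where $k\le K-1$.

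**Lemma 5.** *There are vectors $v_0,\dots,v_k\in\{1/4,3/4\}^D$ and a map $\psi:\{0,1\}^D\to\{0,\dots,k\}$ with the following property. If the address arms have means $v_s$, then under any action, $\psi$ applied to their values returns $s$ with probability at least $1-1/(2T^2)$.*

A *type* is a tuple $\theta=(\lambda,p,\rho_0,\rho_1)$. Given a law $\Pi$ on types and a law $\nu$ on $[0,1]$, draw an instance as follows.

- Choose a candidate $I$ uniformly, and draw types $\theta_1,\dots,\theta_k$ independently from $\Pi$.
- Give context $0$ the type $(10T,\frac12,\frac12,\frac12)$. In this context all candidates have probability $1/2$.
- Let $\alpha_s=\lambda(\theta_s)/\Sigma$, where $\Sigma=\sum_{s=0}^k\lambda(\theta_s)$.
- For $s\ge1$, put $p_{sI}=p(\theta_s)$. Draw the probabilities of the other candidates independently from $\nu$.
- Give the address arms means $v_s$, and put $r(x)=\rho_{x_I}(\theta_{\psi(x)})$, where $\psi$ reads the address arms.

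We analyze the idealized process in which $Y\sim\mathrm{Ber}(\rho_{X_I}(\theta_S))$. By Lemma 5 and a coupling, this changes the regret by at most $(T+2)/(2T^2)\le1/T$. In the idealized process, every action that leaves $I$ alone has mean $\mu_\varnothing$, and
$$\mu_{(I,1)}-\mu_\varnothing=\frac1\Sigma\sum_{s=1}^kg(\theta_s),\qquad g(\theta)=\lambda(1-p)(\rho_1-\rho_0). \tag{6}$$

To remove adaptivity, put $\kappa=100/N'\le\min\{1,200/N\}$. The *record* of a context of type $\theta$ consists of three independent lists:

- an observational list of $\mathrm{Poi}(\lambda)$ independent pairs $(X,Y)$ drawn from $(p,\rho_0,\rho_1)$;
- for each $x\in\{0,1\}$, an interventional list of $\mathrm{Poi}(\kappa\lambda)$ independent $\mathrm{Ber}(\rho_x)$ bits.

For two priors $\Pi_0,\Pi_1$ with the same $\nu$, let $Q_j$ be the law of a record when $\theta\sim\Pi_j$. For a fixed algorithm, let $P_j$ be the joint law of $I$, the history and $\hat A$. Let $T_I$ be the number of interventions on $I$.

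**Lemma 6.** *If $\mathbb E_0T_I\le T/N'$, then $\mathrm{TV}(P_0,P_1)\le\mathrm{TV}(Q_0^{\otimes k},Q_1^{\otimes k})+0.03$.*

**Lemma 7.** *Assume the following.*

1. *Under $\Pi_0$, we have $\rho_0=\rho_1$, and $p\sim\nu$ is independent of $(\lambda,\rho_0)$.*
2. $\mathrm{TV}(Q_0^{\otimes k},Q_1^{\otimes k})\le1/4$.
3. *Under $\Pi_1$, the gap (6) is at least $\Delta$ with probability at least $3/4$.*

*Then every algorithm has average regret at least $\Delta/3$ under $\Pi_1$.*

### 6.2 Lower bound in Theorem 1

We hide contexts in which $X_I=1$ never occurs among contexts in which it is merely rare. Let $M=Tw$, so that $n\le M\le T$ and $M^2\le nmT$. Set
$$k=n-1,\qquad\lambda=\frac M{nq^2},\qquad b=\frac n{2M},\qquad\delta=\frac1{200}\min\{1,\sqrt{N/M}\}.$$
Both priors use this $\lambda$, together with $\rho_0=1/2$ and $p=bu_j$.

- Under $\Pi_0$, the index $j$ is uniform among the odd indices, and $\rho_1=1/2$.
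- Under $\Pi_1$, it is uniform among the even indices, and $\rho_1=\frac12+\delta\mathbf 1\{j=0\}$.

Let $\nu$ be the law of $p$ under $\Pi_0$.

*Membership in the class.* In a context $s\ge1$, every arm except possibly $I$ has $\min(p_{si},1-p_{si})\ge b/q^2$. Thus $m_s\le q^2/b$, while $m_0\le4$. Every instance drawn therefore satisfies
$$\tilde m\le4+\frac{k\lambda}{10T}\cdot\frac{q^2}b\le4+\frac{M^2}{5nT}\le4+\frac m5\le m .$$

*Closeness of the records.* Let $Q'$ be $Q_1$ with $\delta$ replaced by zero. Under both $Q_0$ and $Q'$ all rewards are fair coins, so only the observed $X$ values matter.

Given the list length $l$, a sequence $x\in\{0,1\}^l$ has probability $p^{|x|}(1-p)^{l-|x|}$. The absolute coefficients of $p^d$ in these polynomials sum over $x$ to $2^d\binom ld$. By Lemma 1, the moments of $p$ under the two priors agree for $d<q$. For $d\ge q$ they differ by at most $b^d$. Since $\mathbb E\binom ld=\lambda^d/d!$, inequality (3) gives
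$$k\,\mathrm{TV}(Q_0,Q')\le k\sum_{d\ge q}\frac{(2\lambda b)^d}{d!}\le10^{-3}.$$

When $p=0$, the observational list does not depend on $\rho_1$. Hence $k\,\mathrm{KL}(Q_1,Q')\le4k\kappa\lambda\delta^2\le0.02$. Pinsker's inequality now verifies condition 2 of Lemma 7.

*The gap.* Under $\Pi_1$, the number of contexts with $j=0$ is $\mathrm{Bin}(k,1/q)$. By (5) and Chebyshev's inequality, it is at least $k/(2q)$ with probability at least $3/4$. Also $\Sigma\le11T$. So Lemma 7 applies with
$$\Delta=\frac{k\lambda\delta}{22qT}\gtrsim q^{-3}\min\{w,\sqrt{Nw/T}\}.\qquad∎$$

### 6.3 Lower bound in Theorem 2

For a small absolute constant $c\le1/2$, set
$$k=K-1,\qquad\beta=\frac n{2K},\qquad\eta=\frac cK\min\{n,\sqrt{Nn},K^{3/4}n^{1/8}\}.$$
Define $\Pi_j$ as a mixture.

- With probability $\beta$, take $\lambda=1$ and $(p,\rho_0,\rho_1)\sim\Gamma_0$.
- Otherwise, take $\lambda=\eta$ and $(p,\rho_0,\rho_1)\sim\Gamma_j$.

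Let $\nu$ be uniform on $[1/3,2/3]$. All instances drawn are balanced, and condition 1 of Lemma 7 holds.

*Closeness of the records.* Consider a record $\omega$ with observational length $l$ and interventional lengths $h_0,h_1$. Put $h=h_0+h_1$. Let $F_j(\omega)$ be the probability of its entries under $\Gamma_j$, given these lengths. Every entry has probability at least $1/9$ under each triple in the support of $\Gamma_0$. The first mixture component is common to both priors, so
$$Q_0(\omega)\ge\beta e^{-3}\frac{\kappa^h\,9^{-l-h}}{l!\,h_0!\,h_1!},\qquad |Q_1(\omega)-Q_0(\omega)|\le\frac{\eta^l(\kappa\eta)^h}{l!\,h_0!\,h_1!}\,|F_1(\omega)-F_0(\omega)| .$$

For fixed lengths, $\sum_\omega(F_1(\omega)-F_0(\omega))^2\le2$. By Lemma 2, this sum is zero when $h=0$ and $l\le3$. Consequently,
$$\chi^2(Q_1,Q_0)\le\frac{2e^3}\beta\sum_{l\ge4\ \text{or}\ h\ge1}\frac{(9\eta^2)^l(9\kappa\eta^2)^h}{l!\,h_0!\,h_1!}\lesssim\frac{\eta^8+\kappa\eta^2}\beta .$$
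It follows that
$$k\,\chi^2(Q_1,Q_0)\lesssim\frac{K^2}n\Big(\eta^8+\frac{\eta^2}N\Big)\le c^8+c^2 .$$
For small enough $c$, additivity of KL and Pinsker's inequality give condition 2.

*The gap.* Under $\Pi_1$, the variables $g(\theta_s)/\eta$ are independent, lie in $[-1,1]$, and have mean $(1-\beta)\gamma\ge\gamma/2$. By (5) and Chebyshev's inequality, $\sum_sg(\theta_s)\ge k\eta\gamma/4$ with probability at least $7/8$.

Also $\mathbb E[\Sigma-10T]\le K(\beta+\eta)\le T$, so $\Sigma\le18T$ with probability at least $7/8$. Lemma 7 applies with
$$\Delta=\frac{k\eta\gamma}{72T}\gtrsim\frac{\min\{n,\sqrt{Nn},K^{3/4}n^{1/8}\}}T.\qquad∎$$

### 6.4 Lower bound in Theorem 3

Here the data may reveal which arm matters, but they conceal the sign of its effect. Set
$$k=n-1,\qquad\varepsilon=q^{-2},\qquad\delta=\frac1{400}\min\{1,\sqrt{N/n}\}.$$
Define priors $\Pi_+$ and $\Pi_-$ by drawing $j,j'$ independently and uniformly from $\{1,\dots,2q-1\}$ and putting
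$$\lambda=2u_j+\varepsilon,\qquad p=\frac{u_{j'}}{2u_{j'}+\varepsilon},\qquad\rho_0=\frac12,\qquad\rho_1=\frac12\pm\delta(-1)^{j+1}\mathbf 1\{j=j'\}.$$
Then $\lambda\le3$ and $p\in[1/3,1/2]$. Let $\nu$ be the law of $p$. All instances drawn are balanced.

Since $p$ is independent of $\lambda$, the joint law of the context and arm probabilities does not depend on $I$. The experiments of a reward-blind algorithm are therefore independent of $I$. Thus $\mathbb E_\pm T_I\le T/N'$, and Lemma 6 applies.

*Closeness of the records.* Let $Q'_\pm$ be obtained from $Q_\pm$ by replacing the interventional entries with fair coins, keeping the lengths. Then $k\,\mathrm{KL}(Q_\pm,Q'_\pm)\le12k\kappa\delta^2\le0.02$. Each of the two replacements thus moves the law of the $k$ records by at most $0.1$ in total variation.

Let $\mathbf l=(l_1,l_0,h_0,h_1)$ collect the numbers of observations with $X=1$ and $X=0$ and the two interventional lengths. When $j=j'$ and $u=u_j$, these are independent Poisson variables with means
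$$u,\qquad u+\varepsilon,\qquad\kappa(2u+\varepsilon),\qquad\kappa(2u+\varepsilon).$$
Write $\varphi_{\mathbf l}(u)$ for their joint mass function.

Types with $j\ne j'$ contribute nothing to $Q'_+-Q'_-$. Given $\mathbf l$ and $j=j'$, the difference between the two conditional laws of the record is $(-1)^{j+1}$ times a signed measure that does not depend on $j$. This signed measure has $\ell_1$ norm at most $2$, and it vanishes if $l_1=0$. If $l_1\ge1$, then $\varphi_{\mathbf l}(u_0)=0$, so the term $j=0$ can be added. Hence
$$\mathrm{TV}(Q'_+,Q'_-)\le\frac1{(2q-1)^2}\sum_{\mathbf l}\Big|\sum_{j=0}^{2q-1}(-1)^j\varphi_{\mathbf l}(u_j)\Big| .$$

Expand $\varphi_{\mathbf l}$ in powers of $u$. Summed over $\mathbf l$, its absolute coefficients are bounded by those of
$$e^{(1+2\kappa)(2u-\varepsilon)}\,e^{(1+2\kappa)(2u+\varepsilon)}=e^{4(1+2\kappa)u},$$
and so by $12^d/d!$ in degree $d$. Lemma 1 cancels all degrees below $q$, and (3) gives $k\,\mathrm{TV}(Q'_+,Q'_-)\le10^{-3}$. By Lemma 6, $\mathrm{TV}(P_+,P_-)\le1/4$.

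*The gap.* In addition to (6), we have $\mu_{(I,1)}-\mu_{(I,0)}=\Sigma^{-1}\sum_sg'(\theta_s)$, where $g'=\lambda(\rho_1-\rho_0)$. On $\{j=j'\}$, we have $\lambda(1-p)=u_j+\varepsilon$. Lemma 1 with $d=0,1$ gives
$$\mathbb E_\pm g=\mathbb E_\pm g'=\pm\frac{\delta\varepsilon}{(2q-1)^2},\qquad\text{where}\quad\frac{\delta\varepsilon}{(2q-1)^2}\ge\frac\delta{4q^4}.$$
Moreover, $|g|,|g'|\le3\delta$ and $\Sigma\le13T$.

Put $\Delta=k\delta/(104q^4T)$. By (5) and Chebyshev's inequality, with probability at least $0.9$ under $\Pi_+$, the action $(I,1)$ beats every other action by $\Delta$. With probability at least $0.9$ under $\Pi_-$, every other action beats it by $\Delta$. Finally,
$$P_+(\hat A\ne(I,1))+P_-(\hat A=(I,1))\ge3/4 .$$
The two average regrets therefore sum to at least $\Delta/2\gtrsim q^{-4}\min\{n,\sqrt{Nn}\}/T$. ∎

## 7 Conclusion

The number of contexts affects the regret of an HCB through the contexts that are too rare to learn. When arms are plentiful, a bound on average complexity leaves an unavoidable factor $\sqrt K$. For balanced arms the cost is smaller, and it is governed by the difficulty of testing conditional independence. Attaining it requires the agent to let observed rewards guide its experiments.

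We have not determined the exact logarithmic factors. We have also not treated manipulable contexts, or the intermediate class in which arm probabilities are bounded away from $0$ and $1$ by a quantity that shrinks with $K$.

## References

[1] R. Song, S. Rini and K. Xu. Hierarchical causal bandit. arXiv:2103.04215, 2021.

[2] F. Lattimore, T. Lattimore and M. D. Reid. Causal bandits: learning good interventions via causal inference. NeurIPS, 2016. arXiv:1606.03203.

[3] A. Maiti, V. Nair and G. Sinha. A causal bandit approach to learning good atomic interventions in presence of unobserved confounders. UAI, 2022. arXiv:2107.02772.

[4] N. Xiong and W. Chen. Combinatorial pure exploration of causal bandits. ICLR, 2023. arXiv:2206.07883.

[5] M. Shahverdikondori, J. Etesami and N. Kiyavash. Active context selection improves simple regret in contextual bandits. arXiv:2605.20040, 2026.

[6] Z. Zeng, S. Balakrishnan, Y. Han and E. H. Kennedy. Causal inference with high-dimensional discrete covariates. arXiv:2405.00118, 2024.

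[7] J. Tan and V. Syrgkanis. CausalSmith: a formally grounded, self-improving agentic framework for automated research in causal inference. arXiv:2607.22511, 2026.

[8] C. L. Canonne, I. Diakonikolas, D. M. Kane and A. Stewart. Testing conditional independence of discrete distributions. STOC, 2018. arXiv:1711.11560.

[9] Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. Annals of Statistics, 2019.

## Appendix: Technical Analysis

### A.1 Proof of Lemma 1

The range of $u_j$ follows from $\sin x\ge2x/\pi$ on $[0,\pi/2]$. Since $u_j=(1-\cos(\pi j/q))/2$, the sequence $(-1)^ju_j^d$ is a linear combination of the sequences $e^{\mathrm i\pi j(q+l)/q}$ with $|l|\le d$. For $d<q$, none of the integers $q+l$ is divisible by $2q$. Each such sequence therefore sums to zero over $0\le j<2q$. ∎

### A.2 Proof of Lemma 2

On $\Omega=[1/4,3/4]^3$, use the coordinates $p$, $y=p\rho_1+(1-p)\rho_0$ and $z=p\rho_1$. The four probabilities of $(X,Y)$ are affine in $(p,y,z)$. It thus suffices to match all moments of degree at most three in these coordinates, while making the mean of $\sigma/p$ positive. Here
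$$\sigma=z-py=p(1-p)(\rho_1-\rho_0).$$

Let $\Phi:\Omega\to\mathbb R^{20}$ list the 19 nonconstant monomials of degree at most three, followed by $\sigma/p$. We claim that $\mathbb E_{\Gamma_0}\Phi$ is an interior point of the convex hull of $\Phi(\Omega)$. Its last coordinate is zero, so increasing that coordinate by a small $\gamma>0$ will prove the lemma.

Suppose the claim fails. A supporting hyperplane then gives a function
$$F=P(p,y,z)+b\,\sigma/p,\qquad\deg P\le3,\qquad(P,b)\ne(0,0),$$
such that $F\ge0$ on $\Omega$ and $\mathbb E_{\Gamma_0}F=0$. By continuity, $P(p,y,py)=0$ on $[1/3,2/3]^2$, and hence identically. Thus $P=(z-py)P_1$ with $\deg P_1\le1$, and
$$F=\sigma\cdot(P_1+b/p).$$

The support of $\Gamma_0$ lies in the interior of $\Omega$, and $\sigma$ takes both signs in every neighborhood of each of its points. Since $F\ge0$, the second factor vanishes on this support. Therefore $pP_1(p,y,py)+b=0$ as a polynomial identity.

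Setting $p=0$ gives $b=0$. The functions $1,p,y,py$ are linearly independent, so $P_1=0$ as well. This contradicts $(P,b)\ne(0,0)$. ∎

### A.3 Proof of Lemma 3

By a union bound, with probability $1-O(1/T)$ every count in both batches lies in the range given by (2). We work on this event.

First suppose $\lambda_s\ge10^4\Lambda m_s$. Then $\lambda_s/4\le V_s\le3\lambda_s$. Since $m_s\ge2$, at most $m_s$ interventions have $p_{sa}<1/m_s$. Every other intervention has
$$V_{sa}\ge\frac{\lambda_s}{4m_s}\ge\frac{V_s}{12m_s}.$$
Thus $\hat m_s\le\lceil12m_s\rceil\le13m_s$, and $s$ is heavy. This proves part 1.

Now let $s$ be heavy. Since $V_s\ge20\Lambda$, we have $V_s\asymp\lambda_s$ and $V'_s\lesssim\lambda_s$. If $\lambda_s\ge10^4\Lambda m_s$, we have already bounded $\hat m_s$. Otherwise $\hat m_s\le V_s/(20\Lambda)\lesssim m_s$. This proves part 2.

For $s\in\mathcal C_a$, we have $V_{sa}\ge V_s/\hat m_s\ge20\Lambda$. The counts $V_{sa}$ and $V'_{sa}$ have the same mean, so
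$$V'_{sa}\ge\frac{V_{sa}-\Lambda}4-\Lambda\ge\frac{V_{sa}}8\gtrsim\frac{\lambda_s}{m_s}.\qquad∎$$

### A.4 Proof of Lemma 4

For large $C_0$, each of the $O(N)$ concentration statements below fails with probability $O(1/(NT))$. We intersect them with the event of Lemma 3.

*Stage 2.* Fix $a=(i,x)$. Condition on the first batch, and on the size of the second batch and its values of $(S,X_i)$. The rewards counted by $V'_{sa}$ are then independent with means $\mu_{sa}$. Apply Hoeffding's inequality over the contexts of $\mathcal C_a$ with $V'_{sa}>0$. On the event of Lemma 3 these are all of $\mathcal C_a$, and we obtain
$$\Big|\sum_{s\in\mathcal C_a}\frac{V'_s}t(\bar Y_{sa}-\mu_{sa})\Big|\lesssim\Big(L\sum_{s\in\mathcal C_a}\frac{(V_s')^2}{t^2V'_{sa}}\Big)^{1/2}\lesssim\sqrt{\frac{L\tilde m}t}.$$

Conditionally on the first batch alone, Bernstein's inequality bounds each of
$$\Big|\sum_{s\in\mathcal C_a}\Big(\frac{V'_s}t-\alpha_s\Big)\mu_{sa}\Big|,\qquad|\hat\mu_\varnothing-\mu_\varnothing|,\qquad\Big|\hat\ell-\sum_{s\in\mathcal L}\alpha_s\mu_{s\varnothing}\Big|$$
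by $O(\sqrt{L/t})$.

*Accuracy of Probe.* We claim that $\mathrm{Probe}(a,\mathcal S,\tau)$ has error at most $\sqrt{8\Lambda\alpha(\mathcal S)/\tau}$, except with probability $e^{-\Lambda/8}$. If $\tau<\Lambda$, the error is at most $\alpha(\mathcal S)$, and the claim holds.

Otherwise, each group contains at least $\tau/(2\Lambda)$ fresh samples, each of variance at most $\alpha(\mathcal S)$. By Chebyshev's inequality, a group average meets the claimed bound with probability at least $3/4$. Hoeffding's inequality then gives the claim for the median.

*Stage 3.* Each heavy context $s$ lies in at most $\hat m_s$ of the sets $\mathcal R_a$. Lemma 3 gives $W\lesssim t\tilde m$ and $W_a\gtrsim t\alpha(\mathcal R_a)$. The error of $\hat\mu_a^{\mathcal R}$ is therefore
$$\lesssim\sqrt{\frac{L\,\alpha(\mathcal R_a)\,W}{tW_a}}\lesssim\sqrt{\frac{L\tilde m}t}.$$

*Stage 4.* For $i\in J$, the error is $\lesssim\sqrt{L|J|\alpha(\mathcal L)/t}$. For $i\notin J$, it is at most $b_i+O(\sqrt{L/t})$. Since $\mathcal C_a$, $\mathcal R_a$ and $\mathcal L$ partition the contexts, adding the errors proves (4). ∎

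### A.5 Proof of Lemma 5

Choose the vectors independently and uniformly. Two of them differ in fewer than $D/4$ coordinates with probability at most $e^{-D/8}$. Since $K^2e^{-D/8}<1$, there is a choice in which every pair differs in at least $D/4$ coordinates. Let $\psi$ return the index of a nearest vector in $\ell_1$ distance.

Fix $s'\ne s$, and consider the $D'\ge D/4$ coordinates where $v_s$ and $v_{s'}$ differ. In context $s$, each of these bits is independently closer to $v_s$ with probability $3/4$. Except with probability $e^{-D'/32}$, at least $5D'/8>D'/2+1$ of them are. In that case $v_s$ remains strictly closer after any one bit is overwritten. A union bound over $s'$ gives failure probability at most $Ke^{-D/128}\le1/(2T^2)$. ∎

### A.6 Proof of Lemma 6

We simulate the interaction from the $k$ records. First generate a record for context $0$. Label all entries by their context, and merge the lists of each of the three kinds in uniformly random order.

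Given the types, the merged lists are independent. They consist of i.i.d. samples of $(S,X_I,Y)$ under $\varnothing$, $(I,0)$ and $(I,1)$, respectively. Their lengths are Poisson with means at least $10T$, $10\kappa T$ and $10\kappa T$.

Draw $I$ and the probabilities of the other candidates. Answer an action $(I,x)$ with the next entry of its list, and any other action with the next observational entry. Generate the remaining arms from their law given $S$, overwriting one if the action requires it. This produces the correct law, because the idealized reward depends only on $(S,X_I)$. Stop if a list runs out, or if the algorithm requests more than $\kappa T$ interventions on $I$.

The simulation is the same randomized map under both priors. Its output laws are therefore within $\epsilon:=\mathrm{TV}(Q_0^{\otimes k},Q_1^{\otimes k})$ of each other.

Extend the lists to infinite i.i.d. sequences. This couples the simulation with the true process, stopped when it requests more than $\kappa T$ interventions on $I$. The two agree if the lists have lengths at least $T$, $\lfloor\kappa T\rfloor$ and $\lfloor\kappa T\rfloor$. For every integer $u\ge0$, we have $P(\mathrm{Poi}(10u)<u)\le e^{-6}$. So the coupling fails with probability at most $0.01$ under each prior, and the two stopped processes are within $\epsilon+0.02$.

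Markov's inequality gives $P_0(T_I>\kappa T)\le0.01$. Hence, for every event $E$,
$$P_0(E)\le P_0(E,\ T_I\le\kappa T)+0.01\le P_1(E)+\epsilon+0.03.\qquad∎$$

### A.7 Proof of Lemma 7

Under condition 1, the law of the idealized environment does not depend on $I$. Hence $I$ is independent of the history and the recommendation under $P_0$. It follows that $\mathbb E_0T_I\le T/N'$, and that $\hat A$ acts on $I$ with $P_0$-probability at most $1/N'\le0.01$.

By Lemma 6, $\hat A$ acts on $I$ with $P_1$-probability at most $0.29$. So with probability at least $1-0.29-0.25>1/3$ under $\Pi_1$, the recommendation leaves $I$ alone and the gap (6) is at least $\Delta$. On this event the recommendation loses at least $\Delta$. ∎
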